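# A Short Proof of Asymptotic Discount Optimality for Empirical Adaptive Control, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilgert and Minjárez-Sosa (preprint, 2002) state a three-part theorem on discounted control of $x_{t+1}=F(x_t,a_t,\xi_t)$ with unknown disturbance law and possibly unbounded costs. We show that each part is false as printed, and we give a short, elementary proof of a corrected theorem. We keep their pathwise drift condition and assume either discrete disturbances or a suitably normalized equicontinuity condition. Then the empirical value functions converge, and both adaptive policies are asymptotically optimal up to the sharp error $\delta/(1-\alpha)$, where $\delta$ is the limiting minimization tolerance and $\alpha$ the discount factor. If $\delta=0$ and a lower semicontinuity condition holds, limit policies are optimal. The key observation is that the drift condition yields a weight that never increases along a trajectory.

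AMS subject classifications: 93E20, 90C40.

**Key Words:** Empirical distribution; adaptive policy; discounted cost; weighted norm.

## 1 Introduction

Let a controlled process obey

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\ldots, \tag{1}$$

where $F$ is known and the observed i.i.d. disturbances $\xi_t$ have an unknown law $\theta$. A natural way to control it is to act as though $\theta$ were the current empirical law. One can solve the optimality equation afresh at each stage, following Kurano [10] and Mandl [12], or perform one step of value iteration per stage, following Hernández-Lerma and Marcus [7]. For costs dominated by a weight $W$, Hilgert and Minjárez-Sosa [8, Theorem 3.8] assert that (a) the empirical value functions converge in the $W$-norm, (b) both policies are asymptotically optimal, and (c) a limit of the first policy is optimal.

**That theorem cannot be proved exactly as printed, because each part has a counterexample.** We prove all three parts after the following corrections. Section 5 shows that none of them can simply be omitted.

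1. In [8], the functions $V^*(F(x,a,\cdot))/W(F(x,a,\cdot))$ are assumed equicontinuous, where $V^*$ is the optimal cost. This is not enough for (a) or (b). It suffices to change the denominator to $W(x)$, or to add equicontinuity of the functions $W(F(x,a,\cdot))/W(x)$. For discrete $\theta$, no equicontinuity is needed.
2. A limiting minimization tolerance $\delta$ gives an asymptotic loss of at most $\delta/(1-\alpha)$, rather than $\delta$. Nothing changes when $\delta=0$.
3. Part (c) needs a further semicontinuity hypothesis. Lower semicontinuity of $V^*$ suffices.

Our simplification comes from reading the drift condition of [8] at sample size one. It says that $U=\max\{W,r\}$, for a large constant $r$, never increases along a trajectory. Every process is then bounded in terms of its initial state, and one inequality handles both policies. This removes the moment estimates, the uniform integrability argument and the enlarged contraction modulus used in [8]. We also use no theory of weak convergence. Beyond the textbook facts that define the policies, the proof needs only the strong law of large numbers, dominated convergence and Fatou's lemma.

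The other ideas are classical. The closest earlier argument is the one for bounded costs in [6, §§2.3–2.6]. Its contraction estimate also appears in [16, Theorem 2.4] and [4, Lemma B.1]; see [3] for model approximation with unbounded costs. Lemma 4.2 is a case of the uniformity theorems of Ranga Rao [13] and Billingsley and Topsøe [2], and we include the usual partition proof. The use of discrepancies to express asymptotic optimality is due to Schäl [15]. Unbounded costs are treated by density estimation in [5], by epi-convergence in [9], and for games in [11]. We recall equicontinuity hypotheses normalized like ours from the line of work that includes [11], and claim no novelty for that hypothesis. All references to [8] are to the March 2002 text. We have not seen the later journal version, whose hypotheses may differ.

Section 2 fixes the model and Section 3 states the theorem. Section 4 contains the proof, and Section 5 the examples and counterexamples.

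**Remark 1.1** For a positive function $w$ on the state space, $\|u\|_w:=\sup_x|u(x)|/w(x)$. For a function of $(x,a)$, the supremum is also taken over admissible $a$. We abbreviate "lower semicontinuous" to l.s.c.

## 2 Markov control models

The states, actions and disturbances lie in Borel spaces $X$, $A$ and $S$. The action sets $A(x)$ are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The map $F$ and the cost $c:\mathbb K\to[0,\infty)$ are Borel, and $0<\alpha<1$.

A policy $\pi$ chooses $a_t\in A(x_t)$, possibly at random, from $x_t$ and the earlier states, actions and disturbances. Thus $\xi_t$ is independent of $(x_t,a_t)$. As in [1], policies may be universally measurable. Put

$$V^{(k)}(\pi,x):=E_x^\pi\sum_{t\ge k}\alpha^{t-k}c(x_t,a_t),\qquad V^*(x):=\inf_\pi V^{(0)}(\pi,x).$$

A policy is *optimal* if it attains this infimum for every $x$. Whenever a Borel stationary policy exists, as in [8], the infimum over Borel policies is the same. Indeed, for fixed $x$, the laws of the pairs $(x_t,a_t)$ under any policy are reproduced by a Borel randomized Markov policy.

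For a law $\mu$ on $S$ and a function $u\ge0$, write

$$Q_\mu u(x,a):=c(x,a)+\alpha\int_S u(F(x,a,s))\,\mu(ds).$$

We use the following standard fact, valid for any disturbance law [1, Corollary 9.4.1 and Proposition 9.8]. The optimal cost is lower semianalytic, hence universally measurable, and satisfies

$$V^*(x)=\inf_{a\in A(x)}Q_\theta V^*(x,a). \tag{2}$$

Under Assumption 3.1 below, $V^*$ is finite. The *discrepancy* $\Phi(x,a):=Q_\theta V^*(x,a)-V^*(x)$ is then nonnegative by (2).

**Definition 2.1** ([15], [8]) Let $D_k(\pi,x):=V^{(k)}(\pi,x)-E_x^\pi V^*(x_k)$. The policy $\pi$ is *$\delta$-asymptotically discount optimal* if $\limsup_k|D_k(\pi,x)|\le\delta$ for every $x$. When $\delta=0$, it is *asymptotically discount optimal*.

## 3 Main result

For $t\ge1$, let $\theta_t$ be the empirical law of $\xi_0,\ldots,\xi_{t-1}$.

**Assumption 3.1** There are a Borel function $W:X\to[\bar w,\infty)$, with $\bar w>0$, and constants $p\ge1$, $0\le\beta_0<1$ and $b_0<\infty$ such that $c(x,a)\le W(x)$ on $\mathbb K$ and, for every $s$ outside a $\theta$-null Borel set,

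$$W^p(F(x,a,s))\le\beta_0W^p(x)+b_0\qquad\text{for all }(x,a)\in\mathbb K. \tag{3}$$

**Remark 3.2** Inequality (3) is the case $t=1$ of the empirical drift condition in [8, Assumption 3.2(c)]. We take its null set to be independent of $(x,a)$, as [8, (28)] does in asserting that the empirical operators are almost surely contractions. This is automatic if $\theta$ is discrete or each $W(F(x,a,\cdot))$ is continuous, since (3) then holds at all atoms or on the support of $\theta$, respectively.

We delete the null set from $S$, so that (3) holds for every $s$. This changes neither $V^*$ nor, almost surely, the $\theta_t$.

Let $V_t$ be the optimal cost of the model with disturbance law $\theta_t$, and let $\bar V_t$ be the value iterates started at $\bar V_0=0$. Thus, for $t\ge1$,

$$V_t(x)=\inf_{a\in A(x)}Q_{\theta_t}V_t(x,a),\qquad \bar V_t(x)=\inf_{a\in A(x)}Q_{\theta_t}\bar V_{t-1}(x,a). \tag{4}$$

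**Definition 3.3** Fix positive tolerances $\hat\delta_t\to\hat\delta$ and $\bar\delta_t\to\bar\delta$, with finite limits. For $t\ge 1$, choose $\hat f_t(x),\bar f_t(x)\in A(x)$, measurably in $(\xi_0,\ldots,\xi_{t-1},x)$, so that

$$Q_{\theta_t}V_t(x,\hat f_t(x))\le V_t(x)+\hat\delta_t,\qquad Q_{\theta_t}\bar V_{t-1}(x,\bar f_t(x))\le\bar V_t(x)+\bar\delta_t. \tag{5}$$

The policy $\hat\pi$ uses $a_t=\hat f_t(x_t)$, and $\bar\pi$ uses $a_t=\bar f_t(x_t)$. Their initial actions are arbitrary.

Universally measurable choices exist by the selection theorem [1, Proposition 7.50], with the sample treated as part of the state. Our theorem holds for every choice.

Consider three families of functions on $S$, each indexed by $(x,a)\in\mathbb K$:

$$\mathcal G:=\left\{\frac{V^*(F(x,a,\cdot))}{W(x)}\right\},\qquad \mathcal V:=\left\{\frac{V^*(F(x,a,\cdot))}{W(F(x,a,\cdot))}\right\},\qquad \mathcal W:=\left\{\frac{W(F(x,a,\cdot))}{W(x)}\right\}.$$

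Equicontinuity below means equicontinuity at each point of $S$. The hypothesis of [8, Assumption 3.7] is equicontinuity of $\mathcal V$ alone.

**Assumption 3.4** At least one of the following holds:

(i) $\mathcal G$ is equicontinuous;

(ii) $\mathcal V$ and $\mathcal W$ are equicontinuous;

(iii) $\theta$ is concentrated on a countable set.

**Theorem 3.5** *Suppose that Assumptions 3.1 and 3.4 hold.*

*a) Almost surely, $\|V_t-V^*\|_W\to0$ and $\|\bar V_t-V^*\|_W\to0$.*

*b) Let $(\pi,\delta)$ be $(\hat\pi,\hat\delta)$ or $(\bar\pi,\bar\delta)$. For every initial state $x$,*

$$\limsup_t\Phi(x_t,a_t)\le\delta\ \text{ a.s.},\qquad \limsup_tE_x^\pi\Phi(x_t,a_t)\le\delta,\qquad \limsup_k|D_k(\pi,x)|\le\frac{\delta}{1-\alpha}.$$

*In particular, $\pi$ is asymptotically discount optimal if $\delta=0$.*

*c) Suppose also that $\hat\delta=0$ and that each $\Phi(x,\cdot)$ is l.s.c. on $A(x)$. The latter holds if $c$ is l.s.c. in $a$, $F$ is continuous in $a$, and $V^*$ is l.s.c. Then, almost surely, every stationary policy $\hat f_\infty$ such that $\hat f_\infty(x)$ is an accumulation point of $\{\hat f_t(x)\}$ for each $x$ is optimal.*

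**Remark 3.6** a) Assumption 3.4 is used only to obtain the limit (8) below. Since $W\ge\bar w$, that limit follows from the unweighted convergence claimed in [8, Lemma 4.2]. So our proof also applies to every model satisfying Assumption 3.1 for which that lemma's conclusion is true.

b) Part (c) does not assert that $\hat f_\infty$ exists. In [8] it is obtained from a selection result of Schäl [14], which requires compact action sets.

## 4 Proofs

### 4.1 Preliminary lemmas

Choose $r\ge\bar w$ with $b_0\le(1-\beta_0)r^p$, and put

$$U:=\max\{W,r\},\qquad\text{so that}\qquad W\le U\le(r/\bar w)\,W.$$

**Lemma 4.1** *Under Assumption 3.1,*

$$U(F(x,a,s))\le U(x)\qquad\text{for all }(x,a)\in\mathbb K,\ s\in S. \tag{6}$$

*Consequently $U(x_t)\le U(x_0)$ along every trajectory, and*

$$0\le V^*,\,V_t,\,\bar V_t\le U/(1-\alpha). \tag{7}$$

**Proof:** By (3),

$$W^p(F(x,a,s))\le\beta_0U^p(x)+(1-\beta_0)r^p\le U^p(x).$$

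Since also $r\le U(x)$, this gives (6). Hence $c(x_t,a_t)\le U(x_0)$ for every policy and every disturbance sequence, which bounds $V^*$ and $V_t$. The bound on $\bar V_t$ follows by induction from (4) and (6). $\diamond$

By (6), the right side of the first equation in (4) is an $\alpha$-contraction for $\|\cdot\|_U$. So $V_t$ is its only solution of finite $W$-norm, and it agrees with the function $V_t$ of [8].

**Lemma 4.2** *Under Assumptions 3.1 and 3.4,*

$$\varepsilon_t:=\sup_{g\in\mathcal G}\left|\int g\,d\theta_t-\int g\,d\theta\right|\longrightarrow0\quad\text{a.s.} \tag{8}$$

**Proof:** By Lemma 4.1, the three families are bounded by $M:=r/(\bar w(1-\alpha))$. Each member of $\mathcal G$ is a product of members of $\mathcal V$ and $\mathcal W$, so (ii) implies (i). Case (iii) reduces to (i) if we replace $S$ by the set of atoms with the discrete topology.

Assume (i) and fix $\eta>0$. Each point of $S$ has an open neighborhood on which every $g\in\mathcal G$ oscillates by at most $\eta$. Since $S$ is a separable metric space, countably many of these neighborhoods cover it. Make them disjoint to obtain a Borel partition $\{B_j\}$. Replacing $g$ on each nonempty $B_j$ by one of its values there gives

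$$\varepsilon_t\le2\eta+M\sum_j|\theta_t(B_j)-\theta(B_j)|=2\eta+2M\sum_j\big(\theta(B_j)-\theta_t(B_j)\big)^+.$$

By the strong law, almost surely every term of the last sum tends to zero. The $j$th term is at most $\theta(B_j)$, so the sum tends to zero by dominated convergence. Now take $\eta=1,\frac12,\frac13,\ldots$ $\diamond$

### 4.2 Proof of Theorem 3.5

Fix a disturbance sequence for which $\varepsilon_t\to0$. To treat both policies together, let $(u_t,v_t,f_t,\delta_t)$ denote either

$$(V_t,V_t,\hat f_t,\hat\delta_t)\qquad\text{or}\qquad(\bar V_{t-1},\bar V_t,\bar f_t,\bar\delta_t).$$

**a)** Put $e_t:=\|Q_{\theta_t}u_t-Q_\theta V^*\|_U$. Both functions in this difference lie between $0$ and $U/(1-\alpha)$, so $e_t\le1/(1-\alpha)$. Taking infima over $a$ and using (2) and (4) gives $\|v_t-V^*\|_U\le e_t$. Since $u_t$ is $v_t$ or $v_{t-1}$, inserting $Q_{\theta_t}V^*$ and using (6) gives, for $t\ge2$,

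$$e_t\le\alpha\|u_t-V^*\|_U+\alpha\varepsilon_t\le\alpha\max\{e_t,e_{t-1}\}+\alpha\varepsilon_t.$$

Thus $\limsup e_t\le\alpha\limsup e_t<\infty$, and so $e_t\to0$. Therefore $\|v_t-V^*\|_W\le(r/\bar w)e_t\to0$.

**b)** In (5), replace $Q_{\theta_t}u_t$ by $Q_\theta V^*$ and $v_t$ by $V^*$. Each replacement costs at most $e_tU$, so

$$0\le\Phi(y,f_t(y))\le\delta_t+2e_tU(y)\qquad\text{for all }y\in X. \tag{9}$$

Take $y=x_t$ and use $U(x_t)\le U(x)$ to get $\limsup_t\Phi(x_t,a_t)\le\delta$ almost surely. By Lemma 4.1, $\Phi(x_t,a_t)$ is bounded by the constant $U(x)/(1-\alpha)$. Fatou's lemma therefore gives $\limsup_tE_x^\pi\Phi(x_t,a_t)\le\delta$.

Under any policy $\pi$,

$$E_x^\pi\Phi(x_t,a_t)=E_x^\pi\big[c(x_t,a_t)+\alpha V^*(x_{t+1})-V^*(x_t)\big].$$

Multiply by $\alpha^{t-k}$ and sum over $t\ge k$. The sum telescopes, because $V^*(x_t)\le U(x)/(1-\alpha)$, and gives

$$D_k(\pi,x)=\sum_{t\ge k}\alpha^{t-k}E_x^\pi\Phi(x_t,a_t). \tag{10}$$

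Hence $0\le D_k(\pi,x)\le(1-\alpha)^{-1}\sup_{t\ge k}E_x^\pi\Phi(x_t,a_t)$, which proves the last assertion of (b).

**c)** By (9), $\Phi(x,\hat f_t(x))\to0$ for every $x$. Since $\Phi(x,\cdot)$ is nonnegative and l.s.c., $\Phi(x,\hat f_\infty(x))=0$. Then (10), with $k=0$ and $\pi=\hat f_\infty$, says that $\hat f_\infty$ is optimal.

Finally, if $V^*$ is l.s.c. and $F$ is continuous in $a$, Fatou's lemma shows that $a\mapsto\int V^*(F(x,a,s))\,\theta(ds)$ is l.s.c. Adding an l.s.c. cost gives the stated sufficient condition. $\diamond$

## 5 Examples

### 5.1 Models satisfying Assumption 3.4

If $W$ is constant, then $\mathcal W=\{1\}$, and (ii) is exactly the equicontinuity hypothesis of [8]. The additional condition on $\mathcal W$ is also automatic if $W$ is Lipschitz and $\{F(x,a,\cdot)\}$ is equicontinuous, as in [8, Assumption 5.3]. The inventory model of [8, §5.2] has integer demands, so it falls under (iii).

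### 5.2 Equicontinuity of $\mathcal V$ is not enough

Take $X=\mathbb R$, $A(x)=A=\{0,1,2,\ldots\}$ and $\alpha=\frac12$. Let $\theta$ be uniform on $S=[0,1]$, and put $F(x,a,s)=a+s$. Let $c(x,a)=h(x)$, where $h=1$ on $(-\infty,0]$ and, for $s\in[0,1]$,

$$h(s)=1+\tfrac12\sin^2(\pi s),\qquad h(a+s)=1+\sin^2(\pi as)\quad(a=1,2,\ldots).$$

The function $h$ is continuous, with values in $[1,2]$. The expected cost at the next stage is $\frac54$ under action $0$ and $\frac32$ under every other action. Hence

$$V^*=h+\tfrac54,\qquad \Phi(x,0)=0,\qquad \Phi(x,a)=\tfrac18\quad(a\ge1).$$

Choose $W=V^*$. This weight is continuous and bounded, and it dominates $c$. The drift condition holds with $p=2$, $\beta_0=\frac12$ and $b_0=11$. The action set is $\sigma$-compact, and $\mathcal V=\{1\}$. Thus Assumptions 3.2 and 3.7 of [8] hold, as does its Assumption 5.1.

Put $m_t(a):=t^{-1}\sum_{i<t}h(a+\xi_i)$. By Dirichlet's simultaneous approximation theorem, some integer $a\ge1$ brings all of $a\xi_0,\ldots,a\xi_{t-1}$ as close to integers as we wish. So $\inf_am_t(a)=1$ for every sample, and $V_t=h+1$. Consequently

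$$\|V_t-V^*\|_W=\tfrac19\qquad\text{for every }t\ge1,$$

which contradicts part (a) of [8, Theorem 3.8].

Each $\bar V_t$ with $t\ge1$ is also $h$ plus a constant. For $t\ge2$, condition (5) therefore forces either policy to choose an action with $m_t(a_t)\le1+2\delta_t$. Let $\delta_t\to0$. Since $m_t(0)\to\frac54$ almost surely, $a_t\ne0$ for all large $t$. Thus $E_x^\pi\Phi(x_t,a_t)\to\frac18$, and (10) gives $D_k(\pi,x)\to\frac14$. Part (b) fails for both policies, however the approximate minimizers are chosen.

The error in [8] lies in its Lemma 4.2. The auxiliary measures there are defined for one fixed pair $(x,a)$, but are then used in a supremum over all pairs.

### 5.3 The other two corrections

Let $X=A(x)=[0,1]$, let $S$ be a single point, and put $F(x,a,s)=a$ and $W=1$. Let $c(x,a)=h(x)$, where now $h(0)=1$ and $h(x)=x$ for $x>0$. All hypotheses of [8, Theorem 3.8] hold, including continuity of $F$ in $a$. So do our Assumptions 3.1 and 3.4. For $t\ge1$,

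$$V^*=V_t=\bar V_t=h,\qquad\Phi(x,a)=\alpha h(a).$$

*The factor $1/(1-\alpha)$ is sharp.* The choices $\hat f_t=\bar f_t\equiv1$ satisfy (5) with constant tolerance $\delta=\alpha$. By (10), $D_k=\delta/(1-\alpha)>\delta$ for all $k\ge1$. So the policies are not $\delta$-asymptotically discount optimal, contrary to [8, Theorem 3.8(b) and Remark 4.4].

*Semicontinuity cannot be dropped from (c).* The choice $\hat f_t\equiv1/t$ satisfies (5) with $\hat\delta_t=1/t\to0$. Its limit $\hat f_\infty\equiv0$ has cost $V^*+\alpha/(1-\alpha)$, so it is not optimal. The use of Fatou's lemma in [8, (44)] tacitly requires $V^*$ to be l.s.c., which fails here.
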